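# GENERIC NON-TERMINATION IN THE APPROXIMATION OF RANK-ONE CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kohn–Strang iteration approximates the rank-1 convex envelope of $f:\mathbb R^{n\times m}\to\mathbb R$ by laminates of increasing order. Bartels' linear error estimate for its discretization assumes that finitely many steps suffice. Let $n,m\ge2$ and let $f$ be a minimum of finitely many $C^2$ functions that grows at least like $|F|^p$, $p>1$. We prove that, after a generic smooth perturbation of $f$, the iteration stops after at most one step or never. Moreover, at almost every matrix where one step does not suffice, no laminate of finite order is optimal. For generic frame-indifferent $C^2$ densities in the plane, this last statement holds with the exception of hydrostatic laminates. Without any perturbation, we prove non-termination for planar frame-indifferent densities with two nondegenerate, strictly compatible wells of different determinant, one of which has an anisotropic shear compliance.

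**Mathematics Subject Classification.** 49J45, 65K10, 74G65, 74N15.

**Keywords and phrases.** Rank-1 convex envelope, iterative algorithm, laminates of infinite order, generic properties, two-well problem.

## 1. Introduction

In the theory of Ball and James [3], the microstructure of a crystal is described by minimizing sequences for the problem

$$(M)\qquad\text{Minimize}\quad \int_\Omega f(\nabla u)\,dx\quad\text{among } u \text{ with given boundary values}.$$

The macroscopic energy is given by the quasiconvex envelope $f^{qc}$ (see [7]). In computations it is usually replaced by the rank-1 convex envelope $f^{rc}\ge f^{qc}$. Kohn and Strang [16] showed that $f^{rc}$ is the decreasing limit of the functions $f^{(k)}$ obtained by minimizing over laminates of order at most $k$. Refining a scheme of Dolzmann and Walkington [9], Bartels [4] discretized this iteration on a grid of size $d$. He proved an error bound of order $Ld$ under the hypothesis that $f^{(L)}=f^{rc}$, and he pointed out that no a priori bound for $L$ is known. Laminates of finite order are also the basis of the algorithms in [2, 14].

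Examples give conflicting evidence on this hypothesis. One lamination suffices for two quadratic wells with equal moduli [15]. Laminates of second order give exact formulas in optimal design [16], for nematic elastomers [8], and for a planar model of martensite [6]. On the other hand, infinite order is needed for Tartar's four matrices [18] and in a model of crystal plasticity [1]. One might therefore expect each value of $L$ to occur for a robust class of densities.

We show that this is not so. In the vectorial case, a generic density has $L\in\{0,1,\infty\}$. Every example with $2\le L<\infty$ that satisfies our regularity and growth assumptions becomes an example with $L=\infty$ after an arbitrarily small smooth perturbation. To our knowledge, no result of this kind was known. Nor was it known that infinite order is needed near the ground states of a frame-indifferent density with only two wells.

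The proof rests on a reciprocity relation between consecutive levels of an optimal laminate. It supplements the known conditions at a single interface, namely continuity of tractions, the Maxwell relation, and the roughening condition of Grabovsky and Truskinovsky [12]. Stability against the nucleation of laminates is studied in [13]. The relation comes from a commutator variation, like Goh's condition in control theory [11], and it makes the equations for a laminate of order two or more overdetermined. An overdetermined Goh condition was used in a similar way by Chitour, Jean and Trélat [5] to exclude singular minimizers in generic sub-Riemannian geometry.

Section 2 states the results and Section 3 collects the tools. Theorem A is proved in Section 4. The examples in Section 5 show that none of the three values of $L$ can be omitted. Section 6 treats frame-indifferent densities in the plane.

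## 2. The Iteration and Main Results

We always assume that $n,m\ge2$ and that, for some $c>0$, $c'\ge0$ and $p>1$,

$$f=\min\{f_1,\dots,f_s\},\qquad f_i\in C^2(\mathbb R^{n\times m}),\qquad f(F)\ge c|F|^p-c'. \tag{2.1}$$

Set $f^{(0)}:=f$ and

$$f^{(k)}(F):=\inf\big\{\theta f^{(k-1)}(A)+(1-\theta)f^{(k-1)}(B):\ \theta\in[0,1],\ \theta A+(1-\theta)B=F,\ \operatorname{rank}(A-B)\le1\big\}.$$

Then $f^{(k)}\downarrow f^{rc}$ pointwise [16]. Let $L(f)$ be the least $k$ with $f^{(k)}=f^{rc}$, and let $L(f):=\infty$ if there is none.

For $2\le r\le\infty$, let $C_b^r$ be the Banach or Fréchet space of functions on $\mathbb R^{n\times m}$ whose derivatives up to order $r$ are bounded and continuous. If $g\in C^r_b$, then $f+g$ again satisfies (2.1). A set is *residual* if it contains a countable intersection of open dense sets. We also use the finite-dimensional spaces

$$\mathcal P_k:=\{e^{-|F|^2}q(F):\ q\text{ a polynomial of degree}<2^{k+1}\}\subset C_b^\infty .$$

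**Theorem A.** *Let $n,m\ge2$ and let $f$ satisfy (2.1). There is a residual set of $g\in C_b^r$ such that $h:=f+g$ satisfies, for almost every $F$ and every $k\ge2$,*

$$h^{(k)}(F)<h^{(1)}(F)\quad\Longrightarrow\quad h^{(k+2)}(F)<h^{(k)}(F). \tag{2.2}$$

*Consequently $L(h)\in\{0,1,\infty\}$, and for almost every $F$*

$$\text{either}\quad h^{(1)}(F)=h^{rc}(F)\qquad\text{or}\qquad h^{(k)}(F)>h^{rc}(F)\ \text{ for all }k .$$

*For fixed $k$, the implication (2.2) also holds for Lebesgue almost every $(g,F)\in\mathcal P_k\times\mathbb R^{n\times m}$.*

Since $h^{qc}\le h^{rc}$, in the second alternative no laminate of finite order gives the relaxed energy of $(M)$ either. The assumption $n,m\ge2$ is necessary. In the scalar case $f^{rc}$ is the convex envelope, $L$ is always finite, and three wells in general position give $L\ge2$ robustly.

An elastic energy is *frame-indifferent*, that is, $f(RF)=f(F)$ for all rotations $R$. The perturbations in Theorem A need not respect this. In the plane we obtain two results within the frame-indifferent class. The first involves no perturbation.

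**Theorem B.** *Let $n=m=2$ and $K=SO(2)\cup SO(2)U$, where $U=\operatorname{diag}(\mu_1,\mu_2)$ with $\mu_1>1>\mu_2>0$ and $\mu_1\mu_2\ne1$. Let $f$ satisfy (2.1), be frame-indifferent and of class $C^2$ near $K$, vanish on $K$, and obey $f\ge c_0\operatorname{dist}^2(\cdot,K)$ with $c_0>0$. Let $\mathbb C$ be the restriction of $D^2f(I)$ to symmetric matrices. Suppose that $\mathbb C^{-1}\Sigma:\Sigma$ is not constant on the trace-free symmetric matrices $\Sigma$ of norm one.*

*Then there is a nonempty open set, whose closure meets $\{f^{rc}=0\}$, on which $f^{(k)}>f^{rc}$ for all $k$. In particular, $L(f)=\infty$.*

The stress-free states of these two wells are generated by laminates of finite order [17]. Theorem B shows that this fails at states of arbitrarily small positive energy.

**Theorem C.** *Let $n=m=2$ and let $f\in C^2$ be frame-indifferent and satisfy (2.1). For a residual set in the space of frame-indifferent $g\in C_b^r$, the density $h:=f+g$ has the following property. For almost every $F$ with $h^{rc}(F)<h^{(1)}(F)$, every laminate of finite order that attains $h^{rc}(F)$ is hydrostatic: there is $\lambda\in\mathbb R$ with $Dh(X)=\lambda\operatorname{cof}X$ at all its atoms $X$.*

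We make no claim about genericity within the frame-indifferent class in three dimensions, or within a class with prescribed material symmetry. We also do not estimate the size of $h^{(k)}-h^{rc}$.

## 3. Preliminaries

We write $A:B$ for the Euclidean product of matrices and $|A|$ for the associated norm.

A *tree* is a finite rooted tree whose vertices $v$ carry matrices $F_v$. Each vertex is either a leaf or has two children $v',v''$ with

$$F_v=\theta_vF_{v'}+(1-\theta_v)F_{v''},\qquad 0<\theta_v<1,\qquad \operatorname{rank}(F_{v'}-F_{v''})=1 .$$

Put $\nu_v:=\delta_{F_v}$ for a leaf and $\nu_v:=\theta_v\nu_{v'}+(1-\theta_v)\nu_{v''}$ otherwise. The measure $\nu$ at the root is a *laminate of finite order*. The points of its support are the *atoms*, and $\int f\,d\nu$ is the *energy* of the tree. Several leaves may carry the same atom. To *translate* a subtree means to add one fixed matrix to all its vertices.

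**Lemma 3.1.** *The value $f^{(k)}(F)$ is the least energy of a tree with root $F$ and depth at most $k$, and it is attained. The map $(g,F)\mapsto(f+g)^{(k)}(F)$ is continuous on $C^r_b\times\mathbb R^{n\times m}$.*

*Proof.* The lower bound in (2.1) is convex, so it holds for every $f^{(k)}$. Suppose that $f^{(k-1)}$ is continuous. Then $f^{(k)}$ is an infimum of continuous functions and hence upper semicontinuous.

Let $F_j\to F$, and choose splittings $(\theta_j,A_j,B_j)$ of $F_j$ with $\theta_j\ge1/2$ that are optimal up to $1/j$. The $A_j$ are bounded. If a subsequence of the $B_j$ is bounded, we pass to the limit along it. Otherwise $p>1$ gives $(1-\theta_j)|B_j|\to0$. Then $\theta_j\to1$ and $A_j\to F$, and the lower limit of the energies is at least $f^{(k-1)}(F)$. This proves lower semicontinuity and, with $F_j=F$, attainment.

Induction on $k$ gives the first assertion. Continuity in $g$ follows from $|(f+g)^{(k)}-(f+\tilde g)^{(k)}|\le\sup|g-\tilde g|$. ∎

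The normal space to the manifold of rank-1 matrices at $E=\xi\otimes\eta$ is

$$\mathcal N(E)=\{H:\ H\eta=0,\ H^T\xi=0\}=\operatorname{span}\{\xi'\otimes\eta':\ \xi'\perp\xi,\ \eta'\perp\eta\}.$$

It is nontrivial because $n,m\ge2$, and it is orthogonal to $E$.

**Lemma 3.2.** *Let $E$ and $G$ have rank one.*

*(i) If $G\perp\mathcal N(E)$, then all linear combinations of $E$ and $G$ have rank at most one.*

*(ii) If $\mathcal N(E)\subseteq\mathcal N(G)$, then $G$ is a multiple of $E$.*

*Proof.* Let $G=\tilde\xi\otimes\tilde\eta$. In (i), $(\xi'\cdot\tilde\xi)(\eta'\cdot\tilde\eta)=0$ for all $\xi'\perp\xi$ and $\eta'\perp\eta$. Hence $\tilde\xi\parallel\xi$ or $\tilde\eta\parallel\eta$. In (ii), both factors vanish for all nonzero such $\xi',\eta'$. Hence $\tilde\xi\parallel\xi$ and $\tilde\eta\parallel\eta$. ∎

Values and gradients at $N$ distinct points $X_1,\dots,X_N$ can be prescribed arbitrarily by a polynomial of degree less than $2N$. To see this, multiply the polynomials $\prod_{j\ne i}|X-X_j|^2$ by affine functions and add. The space $\mathcal P_k$ therefore has the same property for $N\le2^k$.

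We use three standard facts on semialgebraic sets [10, Chaps. 2, 4, 7].

* A set defined from semialgebraic sets by a first-order formula is semialgebraic.
* A semialgebraic set of dimension $d$ is a finite union of semialgebraic $C^1$ submanifolds of dimension at most $d$.
* If a projection maps a semialgebraic set into one of dimension $d$, with fibres of dimension at most $d'$, then the set has dimension at most $d+d'$.

## 4. Proof of Theorem A

Given a tree, choose at each atom an index $i$ with $f_i=f$ there, and put $\phi:=f_i$ near that atom. Then $\phi$ is of class $C^2$ and $\phi\ge f$ near the atoms, with equality at the atoms. The mean energy and the mean stress at a vertex are

$$e_v:=\int\phi\,d\nu_v,\qquad S_v:=\int D\phi\,d\nu_v .$$

If the subtree at $v$ is translated by a small matrix $H$, its energy becomes at most $e_v+S_v:H+o(|H|)$.

We begin with the known conditions at a single splitting (cf. [12]).

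**Lemma 4.1.** *Suppose that a tree with root $F$ and depth at most $j$ has energy $f^{(j)}(F)$. If $v$ has the children $v',v''$, in either order, then*

$$S_{v'}-S_{v''}\in\mathcal N(F_{v'}-F_{v''}), \tag{4.1}$$

$$e_{v'}=e_v+S_v:(F_{v'}-F_v). \tag{4.2}$$

*Proof.* Write $F_{v'}=F_v+(1-\theta)E$ and $F_{v''}=F_v-\theta E$. Vary $\theta$ and the rank-1 matrix $E$, translating the two subtrees accordingly. A variation $\dot E$ gives $\theta(1-\theta)(S_{v'}-S_{v''}):\dot E=0$, which is (4.1). A variation of $\theta$ gives $e_{v'}-e_{v''}=S_v:E$, which implies (4.2). ∎

A *corner* of a tree consists of a vertex $y$ with children $x,z$, where $x$ has children $a,b$. We denote their matrices by $Y,X,Z,A,B$ and put

$$E:=A-B,\qquad G:=Z-X .$$

The corner is *straight* if $G$ is a multiple of $E$. It is *flat* if $E$ and $G$ span a plane of matrices of rank at most one. Otherwise it is *skew*.

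The next proposition contains the reciprocity relation.

**Proposition 4.1.** *Suppose that a tree with root $F$ and depth at most $k$ has energy $f^{(k+2)}(F)$. Then every corner satisfies*

$$(S_a-S_b):(Z-X)=(S_z-S_x):(A-B). \tag{4.3}$$

*Every flat corner also satisfies*

$$S_a-S_z\in\mathcal N(A-Z),\qquad S_b-S_z\in\mathcal N(B-Z). \tag{4.4}$$

*Proof.* Shift the origin so that $X=0$. Subtract an affine function from $f$ and $\phi$ so that $e_x=0$ and $S_x=0$. Neither operation affects the minimality of the tree or the assertions. Now (4.2) at $x$ gives $e_a=e_b=0$. At $y$, (4.1) and (4.2) give $e_z=S_y:G=S_x:G=0$, so also $e_y=0$. Moreover, $B$ is a negative multiple of $A$, $Z=G$, and $Y=\tau G$ with $0<\tau<1$.

For small $\varepsilon>0$, replace the subtree at $y$ by the one with the four rank-1 splittings

$$\begin{aligned}
\tau G&\ \to\ \{G,\ \varepsilon G\},& \varepsilon G&\ \to\ \{A+\varepsilon G,\ \varepsilon G-\varepsilon A\},\\
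\varepsilon G-\varepsilon A&\ \to\ \{G-\varepsilon A,\ -\varepsilon A\},\qquad& -\varepsilon A&\ \to\ \{A,\ B\}.
\end{aligned}$$

At $G$, $A$ and $B$ attach the original subtrees of $z$, $a$ and $b$, which have energy zero. At $A+\varepsilon G$ and $G-\varepsilon A$ attach translates of the subtrees of $a$ and $z$. Each of these two translates has relative weight $(1-\tau)\varepsilon/(1-\varepsilon^2)$. The new subtree thus has energy at most

$$(1-\tau)\,\varepsilon^2\,\big(S_a:G-S_z:A\big)+o(\varepsilon^2).$$

The depth has increased by at most two, so this quantity is nonnegative. Hence $S_a:G\ge S_z:A$. Exchanging $a$ and $b$ gives $S_b:G\ge S_z:B$.

Average these two inequalities with the weights of $a$ and $b$ in $x$. Both sides become zero, because $S_x=0$ and $X=0$. So both inequalities are equalities, and their difference is (4.3).

At a flat corner we may first combine $a$ with $z$, and then combine the result with $b$. This gives the same laminate by a tree of depth at most $k+1$ in which $a$ and $z$ are siblings. Lemma 4.1 yields the first part of (4.4), and the second follows in the same way. ∎

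Consider a tree with distinct atoms $X_1,\dots,X_N$ and total weights $w_1,\dots,w_N$. A *jet* is a family $J=(\gamma_i,P_i)_{i\le N}$ with $\gamma_i\in\mathbb R$ and $P_i\in\mathbb R^{n\times m}$. If $P_i$ is used in place of $D\phi(X_i)$, then (4.3) and (4.4) become linear conditions on $J$. We call $J$ *admissible* at a corner if it satisfies (4.3) and, when the corner is flat, (4.4).

The following lemma makes no assumption on how often an atom occurs in the tree.

**Lemma 4.2.** *Consider a corner that is not straight and in which $a,b$ are leaves, say $A=X_1$ and $B=X_2$. For $H\in\mathcal N(E)$, let $J_H$ be the jet with $P_1=H/w_1$, $P_2=-H/w_2$, and all other entries zero. Then $J_H$ is not admissible for some $H\in\mathcal N(E)$.*

*Proof.* For $J_H$ we have $S_v=\sigma_vH$, with numbers $\sigma_v$ that do not depend on $H$. In particular, $\sigma_a=1/w_1$ and $\sigma_b=-1/w_2$.

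Suppose that the corner is skew. By Lemma 3.2(i) we can choose $H$ with $H:G\ne0$. The left side of (4.3) is then nonzero. The right side vanishes because $H:E=0$.

Suppose that the corner is flat. The number $\sigma_z$ differs from one of $\sigma_a,\sigma_b$, say from $\sigma_a$. If (4.4) held for all $H$, we would have $\mathcal N(E)\subseteq\mathcal N(A-Z)$. By Lemma 3.2(ii), $A-Z$ would be a multiple of $E$, and the corner would be straight. ∎

**Proposition 4.2.** *Fix $F$ and $k\ge2$. The set of $g\in\mathcal P_k$ for which $h=f+g$ satisfies*

$$h^{(k+2)}(F)=h^{(k)}(F)<h^{(1)}(F) \tag{4.5}$$

*has Lebesgue measure zero.*

*Proof. Step 1: a suitable corner.* Assume (4.5). Among the trees with root $F$, depth at most $k$ and energy $h^{(k)}(F)$, choose one with the fewest leaves. Its depth is at least two. Let $y$ be the grandparent of a deepest leaf. The subtree at $y$ has depth two and three or four leaves.

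Suppose that all corners at $y$ are straight, so that these leaves lie on one rank-1 line. Minimizing the energy over their weights, with barycentre $F_y$, is a linear program with two equality constraints. It has a solution carried by at most two points. This gives a minimizing tree with fewer leaves, a contradiction. Hence the tree has a corner as in Lemma 4.2.

*Step 2: finitely many families.* Fix the following combinatorial data:

* the shape of a tree of depth at most $k$;
* a surjective labelling of its leaves by $1,\dots,N$, where $N\le2^k$;
* a marked corner whose vertices $a,b$ are leaves with labels $1,2$;
* indices $i_1,\dots,i_N\in\{1,\dots,s\}$.

There are finitely many choices. Let $\mathcal T$ be the set of trees of this shape with root $F$ in which the marked corner is not straight, and in which two leaves carry the same matrix exactly when they have the same label. This set is semialgebraic. So is its image under the polynomial map

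$$\pi:\mathcal T\to\mathbb R^Q,\qquad \pi(T)=(w_j,X_j)_{j\le N},\qquad Q:=N(1+nm).$$

Write $\pi(\mathcal T)$ as a finite union of semialgebraic $C^1$ manifolds, and let $M$ be one of them. None of these objects depends on $g$.

*Step 3: counting dimensions.* At $\omega=(w_j,X_j)\in M$, pair jets with vectors in $\mathbb R^Q$ by

$$\langle J,(\dot w,\dot X)\rangle:=\sum_j\big(\gamma_j\dot w_j+w_j\,P_j:\dot X_j\big).$$

This pairing is nondegenerate. The jets that annihilate $T_\omega M$ therefore form a space of dimension $Q-\dim M$. Let $V_\omega$ be its subspace of jets that are admissible at the marked corner of every $T\in\pi^{-1}(\omega)$.

The difference $X_1-X_2$ has rank one throughout $M$. Hence, for $H\in\mathcal N(X_1-X_2)$ and $(\dot w,\dot X)\in T_\omega M$,

$$\langle J_H,(\dot w,\dot X)\rangle=H:(\dot X_1-\dot X_2)=0 .$$

So every $J_H$ annihilates $T_\omega M$. By Lemma 4.2, some $J_H$ does not belong to $V_\omega$. It follows that $\dim V_\omega\le Q-\dim M-1$. The semialgebraic set

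$$\mathcal Z:=\{(\omega,J):\ \omega\in M,\ J\in V_\omega\}$$

thus has dimension at most $Q-1$.

*Step 4: conclusion.* Let $J(\omega,g)$ be the jet formed by the values and gradients of $f_{i_j}+g$ at $X_j$. It is of class $C^1$ in $(\omega,g)$. For fixed $\omega$ it is an affine surjection from $\mathcal P_k$ onto $\mathbb R^Q$. Decompose $\mathcal Z$ into manifolds and apply the implicit function theorem. This shows that

$$\{(\omega,J,g)\in\mathcal Z\times\mathcal P_k:\ J=J(\omega,g)\}$$

is a finite union of $C^1$ manifolds of dimension at most $\dim\mathcal P_k-1$. Its projection to $\mathcal P_k$ is a null set.

Now let $g$ satisfy (4.5). The tree from Step 1, together with active indices at its atoms, determines data as in Step 2 and a point $\omega$ in one of the manifolds $M$. On $M$, the function $\sum_jw_j(f_{i_j}+g)(X_j)$ is at least $h^{(k)}(F)$, with equality at $\omega$. Hence $J(\omega,g)$ annihilates $T_\omega M$. Every $T\in\pi^{-1}(\omega)$ has energy $h^{(k+2)}(F)$, so Proposition 4.1 gives $J(\omega,g)\in V_\omega$. Thus $g$ lies in one of finitely many null sets. ∎

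*Proof of Theorem A.* By Lemma 3.1, the pairs $(g,F)$ that satisfy (4.5) form a Borel set. Proposition 4.2 and Fubini's theorem give the last assertion of the theorem.

For $g\in C_b^r$, $h=f+g$ and $j\ge1$, put

$$\mathcal E_{k,j}(g):=\{F:\ |F|\le j,\ h^{(k+2)}(F)=h^{(k)}(F)\le h^{(1)}(F)-1/j\}.$$

By Lemma 3.1 this set is compact, and every open set containing it also contains $\mathcal E_{k,j}(\tilde g)$ for all $\tilde g$ near $g$. So its Lebesgue measure is upper semicontinuous in $g$, and the sets $\{g:|\mathcal E_{k,j}(g)|<1/i\}$ are open. They are dense by the last assertion of the theorem, applied to $f+g_0$ for arbitrary $g_0\in C^r_b$. For $g$ in their intersection over all $i,j,k$, (2.2) holds for almost every $F$ and all $k\ge2$.

If $h^{(k)}(F)=h^{rc}(F)<h^{(1)}(F)$, then (2.2) fails at $F$. This proves the stated alternative. Finally, if $2\le L(h)<\infty$, then (2.2) fails with $k=L(h)$ on the nonempty open set $\{h^{(k)}<h^{(1)}\}$, which is impossible. ∎

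## 5. Examples

The value $L=0$ persists under small $C^2$ perturbations of $|F|^2$. The values $1$ and $\infty$ also occur on sets of second category. We write $E_i:=e_i\otimes e_i$, where $e_i$ denotes the $i$-th unit vector.

**Example 5.1.** Let $f=\min\{f_1,f_2\}$ with $f_1(X)=\frac12|X-E_1|^2$ and $f_2(X)=\frac12|X|^2$, as in [15]. Then $L(f+g)=1$ for all sufficiently small $g\in C_b^2$.

To see this, put $\mathcal M(X):=(X_{11}X_{ij}-X_{i1}X_{1j})_{i,j\ge2}$. For small $g$ and small $\kappa\in\mathbb R^{(n-1)\times(m-1)}$, the functions $h_i:=f_i+g-\kappa:\mathcal M$ and their Legendre transforms $h_i^*$ are uniformly convex. Fix $F$, and let $P$ be the unique maximizer of $P:F-\max_ih_i^*(P)$. It depends continuously on $\kappa$. With $X_i:=Dh_i^*(P)$, there is $\theta\in[0,1]$ such that

$$F=\theta X_1+(1-\theta)X_2,\qquad (\min_ih_i)^{**}(F)=\theta h_1(X_1)+(1-\theta)h_2(X_2).$$

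The equation $Dh_1(X_1)=Dh_2(X_2)$ shows that $X_1-X_2$ is close to $E_1$ and that

$$\mathcal M(X_1-X_2)=\kappa+O(|\kappa|^2+\sup|Dg|),$$

uniformly in $F$. By Brouwer's theorem, $\mathcal M(X_1-X_2)=0$ for some small $\kappa$. Then $X_1-X_2$ has rank one. Since $\mathcal M$ is affine along rank-1 lines,

$$(f+g)^{(1)}(F)\le(\min_ih_i)^{**}(F)+\kappa:\mathcal M(F)\le(f+g)^{rc}(F).$$

Finally, $f+g$ is not convex on the segment $[0,E_1]$, so $L(f+g)\ne0$.

**Example 5.2.** For small $\delta$ let

$$f(X)=\min\{|X-E_1-\delta E_2|^2,\ |X+E_1+\delta E_2|^2,\ |X-E_2|^2+\delta^2\},$$

and consider the tree $E_2/2\to\{0,E_2\}$, $0\to\{E_1,-E_1\}$.

For $\delta=0$ we have $f^{(2)}(E_2/2)=0<f^{(1)}(E_2/2)$. The strict inequality between the two iterates survives small perturbations. By Theorem A, $L(f+g)=\infty$ for a residual set of small $g$.

For $\delta\ne0$, the same tree has $S_a=-2\delta E_2$, $S_b=2\delta E_2$ and $S_x=S_z=0$. It satisfies (4.1) and (4.2) at both splittings, but (4.3) reads $-4\delta=0$. So reciprocity does not follow from the conditions at the individual interfaces.

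## 6. Frame-Indifferent Densities in the Plane

Let $n=m=2$. Then $\operatorname{cof}$ is linear and $\mathcal N(E)=\mathbb R\operatorname{cof}E$. A *polyaffine* function has the form

$$\ell(X)=\gamma+P:X+\lambda\det X .$$

Every laminate $\nu$ of finite order with barycentre $F$ satisfies

$$\int\ell\,d\nu=\ell(F)\quad\text{for all polyaffine }\ell,\qquad \iint\det(X-X')\,d\nu(X)\,d\nu(X')=0. \tag{6.1}$$

We call a tree with root $F$ *optimal* if its energy is $f^{rc}(F)$. Subtrees of optimal trees are optimal. In the plane, reciprocity has the following global consequence.

**Proposition 6.1.** *For every optimal tree there is a polyaffine $\ell$ with $\phi=\ell$ and $D\phi=D\ell$ at all atoms.*

*Proof.* We first note that two optimal trees with the same root have the same mean stress. Indeed, if their mean stresses $S,\tilde S$ differed, there would be a rank-1 matrix $H$ with $(S-\tilde S):H<0$. Translating the trees by $\varepsilon H$ and $-\varepsilon H$ and combining them with equal weights would lower the energy.

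By (4.1), each splitting has a number $\lambda_v$ with $S_{v'}-S_{v''}=\lambda_v\operatorname{cof}(F_{v'}-F_{v''})$. We claim that $\lambda_x=\lambda_y$ at every corner.

At a skew corner, $\operatorname{cof}E:G=\operatorname{cof}G:E\ne0$, and the claim follows from (4.3).

At a flat corner, (4.4) gives $S_a-S_z=\lambda'\operatorname{cof}(A-Z)$ and $S_b-S_z=\lambda''\operatorname{cof}(B-Z)$. The matrices $A-Z$ and $B-Z$ are linearly independent, so subtraction gives $\lambda'=\lambda''=\lambda_x$. Averaging then gives $\lambda_y=\lambda_x$.

At a straight corner, name $a$ and $b$ so that $X=\theta A+(1-\theta)Z$ with $0<\theta<1$. Lemma 4.1 gives $e_v=e_x+S_x:(F_v-X)$ for $v=a,z$. Combining the subtrees of $a$ and $z$ thus yields a second optimal tree with root $X$. By the first paragraph, $S_x=\theta S_a+(1-\theta)S_z$. Together with $S_a-S_x=\lambda_x\operatorname{cof}(A-X)$, this gives $S_z-S_x=\lambda_x\operatorname{cof}(Z-X)$.

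So all $\lambda_v$ equal one number $\lambda$. The matrix $S_v-\lambda\operatorname{cof}F_v$ is the same for two siblings, and hence for their parent. It is therefore a constant $P$. By (4.2), the same reasoning shows that $e_v-P:F_v-\lambda\det F_v$ is a constant $\gamma$. Evaluating at the leaves finishes the proof. ∎

Let $R_\vartheta$ be the rotation by the angle $\vartheta$, and let $W:=R_{\pi/2}$. Wherever a frame-indifferent $f$ is differentiable,

$$Df(RX)=R\,Df(X),\qquad Df(X):WX=0. \tag{6.2}$$

*Proof of Theorem B.* We have $\det(U-R_\vartheta)=1+\mu_1\mu_2-(\mu_1+\mu_2)\cos\vartheta$. This function has exactly two zeros $\pm\vartheta_*$ on the circle, both simple. Put

$$\ell_0(X):=(\mu_1-\mu_2)\frac{\det X-1}{\mu_1\mu_2-1}-(X_{11}-X_{22}).$$

Then $\ell_0=0$ on $SO(2)$, and $\ell_0(R_\vartheta U)=(\mu_1-\mu_2)(1-\cos\vartheta)\ge0$. Let

$$\mathcal F:=\{F\notin K:\ f^{(2)}(F)=0,\ \ell_0(F)=0\}.$$

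Call $F_0\in\mathcal F$ *exceptional* if there are $F_j\to F_0$ with $\ell_0(F_j)<0$ that are roots of optimal trees, of any depth. Steps 1–4 show that the exceptional points lie on finitely many lines. Let $F_0$ be exceptional and let $\nu_j$ be the corresponding laminates. We pass to subsequences without relabelling.

*Step 1: the limit measure.* We have $c_0\int\operatorname{dist}^2(\cdot,K)\,d\nu_j\le f^{(2)}(F_j)\to0$. Hence $\nu_j$ converges, together with its moments up to order two, to a probability measure $\nu$ on $K$. This measure has barycentre $F_0$ and satisfies (6.1). Since $\ell_0(F_0)=0$, it is supported in $SO(2)\cup\{U\}$.

The measure $\nu$ is not a Dirac mass, and $\det(R-R')>0$ for distinct rotations. So (6.1) forces $U\in\operatorname{supp}\nu$. If the support contains only one rotation, then (6.1) shows that it is $R_{\pm\vartheta_*}$, and $F_0$ lies on one of two lines. We may thus assume that the support contains at least two rotations.

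*Step 2: the tangent functions.* Let $\ell_j$, with coefficients $(\gamma_j,P_j,\lambda_j)$, be given by Proposition 6.1. Let $t_j$ be the norm of the coefficient vector. If $t_j=0$, all atoms would lie in $K$, which contradicts $\ell_0(F_j)<0$. So $t_j>0$.

There are two sequences of atoms that converge to distinct points of $K$. Along them $\ell_j=f\to0$ and $D\ell_j=Df\to0$. This gives first $\lambda_j\to0$, then $P_j\to0$, and then $\gamma_j\to0$. Thus $t_j\to0$. We may assume that $\ell_j/t_j$ converges to a polyaffine $\ell\ne0$, with coefficients $(\gamma,P,\lambda)$.

Every atom $X$ of $\nu_j$ satisfies $c_0\operatorname{dist}^2(X,K)\le\ell_j(X)\le Ct_j(1+|X|^2)$. So the atoms approach $K$ uniformly. Near $K$, Taylor's formula and the lower bound for $f$ give $\operatorname{dist}(X,K)\le C|Df(X)|$. At all atoms we therefore have

$$\operatorname{dist}(X,K)=O(t_j),\qquad \ell_j(X)=f(X)=O(t_j^2),\qquad D\ell_j(X):WX=0.$$

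Hence every limit point of atoms is a multiple zero of the restriction of $\ell$ to the well containing it. This applies in particular to the points of $\operatorname{supp}\nu$.

On each well, $\ell$ is a trigonometric polynomial of degree at most one in the angle. It has two multiple zeros on $SO(2)$ and so vanishes there identically. Thus $\gamma=-\lambda$, and $P$ is symmetric and trace-free. The multiple zero at $U$ then gives $P=\rho\operatorname{diag}(1,-1)$ and $\ell=-\rho\ell_0$, where $\rho\ne0$. In particular, $U$ is the only limit point of atoms in $SO(2)U$.

*Step 3: expansion near $SO(2)$.* Put

$$\Sigma(\vartheta):=R_\vartheta^TP+\lambda I,\qquad q(\vartheta):=\tfrac12\mathbb C^{-1}\Sigma(\vartheta):\Sigma(\vartheta),\qquad r_j(\vartheta):=t_j^{-2}\ell_j(R_\vartheta).$$

The matrix $R_\vartheta^TP$ runs once through a circle of trace-free symmetric matrices. By the hypothesis on $\mathbb C$, the function $q$ is a trigonometric polynomial of degree exactly two. Its leading part is $\rho^2\kappa\cos(2\vartheta-\vartheta_0)$, where $\kappa\ne0$ and $\vartheta_0$ depend only on $\mathbb C$. The $r_j$ have degree at most one.

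Write an atom near $SO(2)$ as $X=R_\vartheta(I+V)$ with $V$ symmetric, so that $V=O(t_j)$. From $Df(X)=D\ell_j(X)$ and (6.2) we obtain $V=t_j\mathbb C^{-1}\Sigma(\vartheta)+o(t_j)$. Consequently

$$f(X)=t_j^2\big(q+o(1)\big),\qquad \ell_j(X)=t_j^2\big(r_j+2q+o(1)\big),\qquad D\ell_j(X):WX=t_j^2\big(r_j'+q'+o(1)\big),$$

where all functions on the right are evaluated at $\vartheta$. So, uniformly over these atoms,

$$(r_j+q)(\vartheta)=o(1),\qquad (r_j+q)'(\vartheta)=o(1). \tag{6.3}$$

The $r_j$ are bounded. Otherwise we could normalize (6.3) and obtain a nonzero trigonometric polynomial of degree at most one with two multiple zeros. We may thus assume $r_j+q\to\psi$, where $\psi$ has the same leading part as $q$.

By (6.3), every limit point of atoms in $SO(2)$ is a multiple zero of $\psi$. There are at least two such points, and $\psi$ has at most four zeros counted with multiplicity. So there are exactly two, $R_{\vartheta_1}$ and $R_{\vartheta_2}$, and $\psi$ is a multiple of $(1-\cos(\vartheta-\vartheta_1))(1-\cos(\vartheta-\vartheta_2))$. Comparing leading parts gives

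$$\vartheta_1+\vartheta_2\in\vartheta_0+\pi\mathbb Z. \tag{6.4}$$

*Step 4: finitely many lines.* The support of $\nu$ and the set of limit points of atoms both equal $\{U,R_{\vartheta_1},R_{\vartheta_2}\}$. Suppose that no two of these matrices differ by rank one. Choose balls around them so small that $\det(X-X')\ne0$ for $X,X'$ in different balls. For large $j$, all atoms lie in these balls. The balls are convex, so induction from the leaves shows that each vertex lies in the same ball as all leaves below it. At the root this contradicts the fact that $\nu$ charges all three points.

Hence, say, $\vartheta_1=\pm\vartheta_*$. By (6.4) there are at most four possible pairs $(R_{\vartheta_1},R_{\vartheta_2})$. For the weights $w_0,w_1,w_2>0$ of $U,R_{\vartheta_1},R_{\vartheta_2}$, the identity (6.1) reduces to

$$w_0\det(U-R_{\vartheta_2})+w_1\det(R_{\vartheta_1}-R_{\vartheta_2})=0 .$$

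This fixes $w_1/w_0$. So $F_0$ lies on a line through $R_{\vartheta_2}$ that is determined by the pair.

*Step 5: a point that is not exceptional.* For $0<\theta<1$, put $X_\theta:=\theta U+(1-\theta)R_{\vartheta_*}$. The function

$$\vartheta\mapsto\det(X_\theta-R_\vartheta)=\theta\det(U-R_\vartheta)+(1-\theta)\det(R_{\vartheta_*}-R_\vartheta)$$

has a simple zero at $\vartheta_*$. It therefore has a second zero on the circle, which defines a rotation $R(\theta)\ne R_{\vartheta_*}$. Both $f^{(2)}$ and $\ell_0$ vanish on the rank-1 segment $[X_\theta,R(\theta)]$.

The line through this segment meets the line through $U$ and $R_{\vartheta_*}$ only at $X_\theta$. So different values of $\theta$ give different lines. A line meets $K$ in finitely many points, and $D\ell_0$ vanishes at only one point. We can therefore choose $F_0\in\mathcal F$ that is not exceptional and satisfies $D\ell_0(F_0)\ne0$.

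For a small open neighbourhood $O$ of $F_0$, no point of $O\cap\{\ell_0<0\}$ is the root of an optimal tree. This set is open and has $F_0$ in its closure. By Lemma 3.1, $f^{(k)}>f^{rc}$ on it for all $k$. ∎

*Proof of Theorem C.* Suppose that $h^{rc}(F)<h^{(1)}(F)$ and that an optimal tree with root $F$ is not hydrostatic. It has $N\ge3$ atoms, and we number them so that $\det(X_1-X_2)=0$. The function $\ell$ from Proposition 6.1 has $P\ne0$.

By (6.2), all atoms lie in the hyperplane $\{X:P:WX=0\}$. They are nonzero, because $Dh(0)=0$. They also lie on distinct $SO(2)$-orbits. Indeed, if $X$ and $RX$ were atoms with $R\ne I$, then (6.2) would give $RP=P$ and hence $P=0$.

Let $\mathcal Y_N$ be the semialgebraic set of all $(\ell,w,X_1,\dots,X_N)$ such that $P\ne0$, $w$ is a positive probability vector, the $X_i$ are nonzero points of this hyperplane on distinct orbits, and

$$\det(X_1-X_2)=0,\qquad\sum_{i<j}w_iw_j\det(X_i-X_j)=0 .$$

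The determinant does not vanish identically on any hyperplane. So the first equation is a nontrivial condition on $(X_1,X_2)$. When all other variables are fixed, the second is a nontrivial condition on $X_3$, because its quadratic part is $w_3(1-w_3)\det X_3$. Hence

$$\dim\mathcal Y_N\le6+(N-1)+3N-2=4N+3 .$$

Regard the columns of $X$ as complex numbers $\zeta_1,\zeta_2$. The map $\Gamma(X):=(\zeta_i\bar\zeta_j)_{i,j}$ into the Hermitian matrices is frame-indifferent and separates orbits. For $X\ne0$, the kernel of $D\Gamma(X)$ is $\mathbb R\,WX$. Let $\mathcal Q_N$ be the space of functions $e^{-|X|^2}q(\Gamma(X))$, where $q$ is a real polynomial of degree less than $2N$. By the interpolation property in Section 3, its elements take arbitrary values at the $X_i$ and arbitrary gradients orthogonal to $WX_i$.

The conditions $h(X_i)=\ell(X_i)$ and $Dh(X_i)=D\ell(X_i)$ are thus $4N$ equations of class $C^1$ on $\mathcal Y_N\times\mathcal Q_N$, of full rank with respect to $g$. Their solutions form finitely many manifolds of dimension at most $\dim\mathcal Q_N+3$. The corresponding pairs $(g,\sum_iw_iX_i)$ therefore form a null set in $\mathcal Q_N\times\mathbb R^{2\times2}$. By Fubini's theorem, for almost every $g\in\mathcal Q_N$ the barycentres of all solutions form a null set.

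Finally, write $\mathcal Y_N$ as a countable union of compact sets. For each of them, the barycentres of the solutions form a compact set whose measure is upper semicontinuous in $g\in C^r_b$. This measure vanishes for a dense set of frame-indifferent $g$, since the previous paragraph applies to $f+g_0$ for every frame-indifferent $g_0\in C^r_b$. As in the proof of Theorem A, it vanishes on a residual set. Intersecting over the compact sets and over $N$ completes the proof. ∎
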